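\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\poly}{poly}

\title{Narrow Multi-Layer Transformers Can be Trained in Time\\ Almost Linear in Tokens Plus Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Back-propagation takes time proportional to the number of tokens times the number of parameters, and fast attention algorithms leave this product in place. Can the product be replaced by a sum? We prove that it can for narrow softmax transformers with any number of layers, heads and MLP neurons. Writing $N$ for tokens plus parameters, ``narrow'' includes hidden dimension $o(\log N)$ with bounded weights. Under the usual scalings of the residual branches, the gradient of a stable model can be approximated to $1/\poly(N)$ error in $N^{1+o(1)}$ time. Under mean-field scaling, the same bounds hold for an entire run of stochastic gradient descent with total step size $O(\log N)$, however many steps it has. Assuming SETH, the product is unavoidable at hidden dimension $\Theta(\log N)$, and our dependence on the size of the residual branches is optimal.
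\end{abstract}

\section{Introduction}

The budget for training a Large Language Model (LLM) is usually set by one formula: $P$ parameters and $D$ tokens cost about $6PD$ operations \cite{kap20}. Every token passes through every head and neuron of every layer, once forward and once backward. Long contexts add a further cost, because exact attention is quadratic in the context length $n$.

The quadratic cost can be removed when the hidden dimension is logarithmic and the entries are small. Alman and Song did this for one attention head and its gradient \cite{as23,as24}. Liang, Sha, Shi, Song and Zhou \cite{lsssz24} carried the method through an $m$-layer transformer with a causal mask and a general loss, in time $m\cdot n^{1+o(1)}$. That bound is almost linear because they take $m=n^{o(1)}$ and a constant number of heads. For a model whose size is comparable to its data, it is quadratic again. Saha, Xu, Ye and Yu \cite{sxyy26} recently proved that, with unrestricted entries, evaluating the heads one at a time is essentially optimal under the Strong Exponential Time Hypothesis (SETH).

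In this work, we show that for narrow models the heads, the layers and even the training steps can all be processed together. The cost of training then becomes almost linear in the size of its input, which is $P+D$.

\subsection{Key background}

We use pre-normalized residual transformers. Let $\nu(x):=x/\sqrt{1+x^\top x}$, which is RMS normalization up to rescaling. We fix a real activation $\phi$ with $\phi(0)=0$ that extends holomorphically, with bounded derivative, to the strip $|\mathrm{Im}\,t|<1$. GELU, SiLU and $\tanh$ qualify.

\begin{definition}[Attention heads and MLP units]\label{def:unit}
Let $X\in\R^{n\times d}$ have rows $x_i$, and put $z_i:=\nu(x_i)$. A mask gives each token $i$ a nonempty interval $\cM_i\subseteq[n]$. For $q\in\R^d$, let
\begin{align*}
A_i^{\mathrm{att}}(X;q):=\frac{\sum_{j\in\cM_i}\exp(q^\top z_j)\,z_j}{\sum_{j\in\cM_i}\exp(q^\top z_j)},\qquad A_i^{\mathrm{mlp}}(X;q):=\phi(q),
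\end{align*}
with $\phi$ applied entrywise. A \emph{unit} $u$ has one of these two types and weights $\theta_u=(V_u,W_u)$, where $V_u,W_u\in\R^{d\times d}$. Row $i$ of its output is $F_u(X)_i:=V_u\,A_i(X;W_uz_i)$.
\end{definition}

A unit is thus a softmax head or a group of $d$ neurons. Intervals cover full, causal and sliding-window attention, as well as batches of separate sequences.

\begin{definition}[Multi-layer transformer]\label{def:model}
Let $U$ units be divided into nonempty layers $\cU_1,\dots,\cU_m$. The hidden states are
\begin{align*}
T_0:=X,\qquad T_l:=T_{l-1}+\sum_{u\in\cU_l}F_u(T_{l-1}).
\end{align*}
The model has $P=2Ud^2$ parameters, denoted $\theta$.
\end{definition}

\begin{definition}[Narrow model]\label{def:narrow}
Let $N$ be the number of tokens plus the number of units, and suppose $\|W_u\|_\op\le B$ for all $u$. The model is \emph{narrow} if
\begin{align*}
\text{\upshape (I)}\quad d\log(2+B)=o(\log N),\qquad\text{or}\qquad \text{\upshape (II)}\quad d=O(\log N)\text{ and }B=o(1).
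\end{align*}
\end{definition}

Narrowness does not limit the depth, the number of heads, or the hidden width of the MLPs.

\subsection{Our contributions}

The result is simplest to state under mean-field scaling, where each unit's output is multiplied by $1/U$.

\begin{theorem}[Main result, informal version of Theorems~\ref{thm:gradient} and~\ref{thm:training}]
Consider a narrow transformer with $P$ bounded parameters, mean-field scaling and an analytic loss such as cross-entropy. Both of the following can be computed with $1/\poly(N)$ error:
\begin{itemize}
\item its gradient on $n$ tokens, in $(n+P)^{1+o(1)}$ time;
\item its final weights after stochastic gradient descent (SGD) on $D$ tokens, with any batch sizes and total step size $O(\log N)$, in $(D+P)^{1+o(1)}$ time.
\end{itemize}
\end{theorem}

With $n$ tokens and $n$ layers, back-propagation handles $n^2$ hidden vectors. With $D$ steps and $D$ parameters, SGD makes $D^2$ weight updates. Our algorithms obtain the same output to any inverse polynomial accuracy while forming almost none of these. The weights of neighboring layers need not resemble each other, and the data are arbitrary.

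We make three contributions.
\begin{itemize}
\item We approximate the gradient of a stable narrow model in $(n\Lambda+P)N^{o(1)}$ time, where $\Lambda\le m$ is an \emph{effective depth} (Theorem~\ref{thm:gradient}). It is $N^{o(1)}$ under mean-field scaling, and also under $1/\sqrt m$ scaling with random initialization and adversarial updates of the usual size.
\item We apply the same method along the time axis and compute the outcome of a whole training run in almost linear time (Theorem~\ref{thm:training}).
\item We prove under SETH that the term $n\Lambda$ is necessary, and that the full product returns when $d=\Theta(\log N)$ and $B$ is any positive constant (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\paragraph{Attention acceleration.}
The algorithms of \cite{as23,as24,lsssz24} factor each attention matrix separately. Later work treats large entries in constant dimension \cite{ghsxy25}, reaches super-polynomial accuracy with coresets \cite{sm26}, and proves hardness at constant error \cite{hav26}. These algorithms also spend at least linear time on each head.

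\paragraph{Many heads and neurons.}
For one wide MLP layer in low dimension, additive running time is familiar from the fast multipole method and the fast Gauss transform \cite{gr87,gs91}. Our local expansions follow that idea. Sparse activations give another way to save on width \cite{syz21}. In the other direction, \cite{bis17} proves a product lower bound for gradients of wide networks, and \cite{sxyy26} proves one for transformers with many layers and heads. Our first reduction recovers counts from kernel values by linear algebra, a technique of \cite{acss20,ag24}.

\paragraph{Deep limits and rough paths.}
Mean-field scaling is a standard setting for the theory of wide networks \cite{mmn18} and of deep residual networks and transformers \cite{chi25,bar26}. The $1/\sqrt m$ scaling is studied in \cite{yyzh24}. Our expansion over rooted trees is the B-series of Butcher \cite{but72}. Controlling an irregular input by its iterated sums is the central idea of rough path theory \cite{lyo98,dav08,gub10}. It has been used to prove stability of residual networks \cite{bft23} and to shorten long time series \cite{mskfl21}. We do not know of an earlier additive running time for deep transformers or for their training.

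{\bf Roadmap.} Section~\ref{sec:prelim} defines stability and effective depth. Section~\ref{sec:main} states the results, and Section~\ref{sec:overview} explains the method. Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations.}
For a token matrix, $\|X\|:=\max_i\|x_i\|_2$. For a list of weight matrices, $\|\theta\|$ is the largest of their Frobenius norms. We use the same norms over $\mathbb{C}$, and derivatives carry the induced operator norms. Throughout, $N$ is sufficiently large. In informal running times, $N^{o(1)}$ means $O(N^\delta)$ for every fixed $\delta>0$.

Our upper bounds count operations on real numbers. A \emph{program} is a straight-line program over $+,-,\times,\div,\exp,\log,\sqrt{\cdot}$, and $\phi$ and its derivatives. Comparisons are used only to construct programs. Our lower bounds concern randomized word-RAM algorithms on $O(\log N)$-bit rational inputs.

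\subsection{Loss function}

A \emph{batch} consists of $X\in\R^{n\times d}$, a mask, and a function $\psi:\R^{n\times d}\to\R$ given by a program of length $nN^{o(1)}$. The loss is $L(\theta,X):=\psi(T_m)$. The next condition says that gradients do not explode.

\begin{definition}[Stability]\label{def:stable}
The weights $\theta$ are \emph{$c$-stable} on a batch if
\begin{itemize}
\item $\|V_u\|_F\le N^c$ for all $u$, and $\|\partial T_{l'}/\partial T_l\|\le N^c$ at the given input for all $0\le l\le l'\le m$;
\item within distance $N^{-c}$ of $T_m$, the function $\psi$ is holomorphic and $\|\D\psi\|\le N^c$.
\end{itemize}
\end{definition}

Under mean-field scaling with bounded weights, the first item holds automatically (Lemma~\ref{lem:regular}).

\subsection{Effective depth}

\begin{definition}[Effective depth]\label{def:depth}
An \emph{initialization} $\theta^0$ has $V^0_u=\xi_u\overline V_u$ and $\|W_u^0\|_\op\le B$, where $\overline V_u,W_u^0$ are fixed and the $\xi_u$ are independent uniform signs. For weights $\theta$, which may depend on the signs in any way, define
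\begin{align*}
s_u:=\|V_u^0\|_F^2+\|V_u-V_u^0\|_F+\|V_u^0\|_F\|W_u-W_u^0\|_F,\qquad
\Lambda:=\min\Big\{m,\ 1+\sum_u s_u\Big\}.
\end{align*}
\end{definition}

Independent Gaussian matrices $V_u^0$ fit this definition after conditioning on everything but their signs. The random part of the weights enters $\Lambda$ through its square. Two cases have $\Lambda\le\poly(d)$.
\begin{itemize}
\item {\bf Mean-field scaling.} The weights are arbitrary with $\|V_u\|_\op=O(1/U)$. Take $V^0=0$ and $W^0=W$.
\item {\bf Square-root scaling.} Here $\|V_u^0\|_\op=O(U^{-1/2})$, and training has moved $V_u$ by $O(1/U)$ and $W_u$ by $O(U^{-1/2})$. With $O(1)$ units per layer, these are the depth scalings of \cite{yyzh24}.
\end{itemize}

\section{Main Results}\label{sec:main}

Section~\ref{sec:gradient} treats one gradient, and Section~\ref{sec:training} treats a training run. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:beyond} compares with earlier results.

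\subsection{Fast computing for the gradient}\label{sec:gradient}

\begin{theorem}[Gradient approximation]\label{thm:gradient}
Fix constants $c,C,\delta>0$ and a narrow model with $N=n+U$. With probability at least $1-1/N$ over the initialization, the following holds for all weights $\theta$ and all batches on which $\theta$ is $c$-stable. Given $\theta^0$, $\theta$ and the batch, Algorithm~\ref{alg:main} computes $L$ and every entry of $\nabla_\theta L$ and $\nabla_XL$ with error at most $N^{-C}$, in time
\begin{align*}
O\big((n\Lambda+U)\,N^\delta\big).
\end{align*}
When $V^0=0$, no randomness is involved.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:compile} gives a program of this length that differs from $L$ by at most $N^{-C'}$ on a complex ball around $(\theta,X)$. The radius $\varrho$ of the ball does not depend on $C'$. By Fact~\ref{fac:cauchy}, the partial derivatives differ by at most $N^{-C'}/\varrho$. Take $C'$ large and differentiate the program by Fact~\ref{fac:ad}.
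\end{proof}

\begin{algorithm}[!ht]
\caption{Gradient in additive time}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Compile}{$\theta^0,\theta$}\Comment{$UN^\delta$ time; reads no token}
\State Compute the coefficients $c_{l,a}$ of every layer\Comment{Lemma~\ref{lem:lowrank}}
\State Cut the layers into blocks $I$\Comment{Lemma~\ref{lem:blocks}}
\State \Return the tree sums $S=(S_\tau(I))_{I,\,|\tau|\le r}$\Comment{Definition~\ref{def:tree}}
\EndProcedure
\Procedure{Forward}{$S,X$}\Comment{$n\Lambda N^\delta$ time; reads no weight}
\State $Y\gets X$
\For{each block $I$ in order}
\State Build the maps $\Phi_a$ with anchor $Y$\Comment{Lemma~\ref{lem:lowrank}}
\State $Y\gets Y+\sum_{|\tau|\le r}S_\tau(I)\,\Phi_\tau(Y)$\Comment{Lemma~\ref{lem:merge}}
\EndFor
\State \Return $\psi(Y)$
\EndProcedure
\Procedure{Grad}{$\theta^0,\theta,X$}
\State Run \textsc{Forward}(\textsc{Compile}($\theta^0,\theta$), $X$), and freeze all blocks and anchors
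\State \Return the value and the reverse-mode gradient of the resulting program
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Fast computing for the entire training run}\label{sec:training}

Calling Theorem~\ref{thm:gradient} at every step still costs $U$ per step, which is a product again when batches are small. This cost can be removed too.

Write $V_u=v_u/U$ and $\vartheta=(v_u,W_u)_u$. Let $L_1,\dots,L_{t_*}$ be the losses of batches with $D$ tokens in total. SGD with step sizes $\eta_t\ge0$ is
\begin{align}\label{eq:sgd}
\vartheta^{(t)}=\vartheta^{(t-1)}-\eta_t\,U\,\nabla_\vartheta L_t(\vartheta^{(t-1)}).
\end{align}
The factor $U$ is the mean-field learning rate. With it, every unit can move a constant distance during total step size one.

\begin{theorem}[Training in almost linear time]\label{thm:training}
Fix constants $B_0,C,\delta>0$, and let $N=D+U$. Suppose that
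\begin{itemize}
\item at every iterate of \eqref{eq:sgd}, the model is narrow and $\|v_u\|_\op,\|W_u\|_\op\le B_0$;
\item every $\psi_t$ is holomorphic with $\|\D\psi_t\|\le B_0$ within distance $1/B_0$ of the real matrices;
\item $\sum_t\eta_t\le B_0\log N$.
\end{itemize}
Then a deterministic algorithm, given $\vartheta^{(0)}$, the batches and the step sizes, computes $\vartheta^{(t_*)}$ with error at most $N^{-C}$ in time $O(N^{1+\delta})$.
\end{theorem}

The proof is in Section~\ref{app:training}. The average cross-entropy loss meets the second condition when there are $N^{o(1)}$ fixed output embeddings of norm $O(1)$. Since $C$ is arbitrary, the output reproduces the sampling noise of SGD and the effect of the order of the batches.

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume SETH. The following hold for $2$-stable instances with $V^0=0$, with or without a causal mask.
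\begin{itemize}
\item {\bf Part 1: width.} For all constants $B,\delta>0$ there is $C$ such that the gradient cannot be approximated to error $N^{-C}$ in time $O(N^{2-\delta})$ when $m=\Lambda=1$, $d\le C\log N$ and $\|W_u\|_\op\le B$.
\item {\bf Part 2: effective depth.} Let $\phi$ be GELU, SiLU or $\tanh$. For all $\alpha\in(0,1]$ and $\delta>0$, the gradient of narrow models with $U,\Lambda\le n^{\alpha+o(1)}$ cannot be approximated to error $1/4$ in time $O(n^{1+\alpha-\delta})$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{app:lower}. By Part 1, neither $o(\cdot)$ in Definition~\ref{def:narrow} can be replaced by $O(\cdot)$. This also applies to Theorem~\ref{thm:training}, since one SGD step reveals the weight gradient.

\subsection{Beyond the product bound}\label{sec:beyond}

Applied to a narrow model with $n$ tokens and $n$ units, the head-by-head methods of \cite{as23,as24,lsssz24} take at least $n^2$ time. Theorem~\ref{thm:gradient} takes $n^{1+o(1)}$ time under either scaling above, whether the units form one layer or $n$ layers. So the direct-sum phenomenon of \cite{sxyy26} does not extend to narrow models. Theorem~\ref{thm:training} goes further and bounds the cost and the error of the whole optimization.

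Narrowness is stronger than the condition for a single head in \cite{as23}, which allows $d=O(\log n)$ and attention scores $o(\log n)$. Part 1 of Theorem~\ref{thm:lower} shows that some strengthening is necessary. Its instances have bounded scores, so each head takes almost linear time, yet the heads cannot share their work.

\section{Technical Overview}\label{sec:overview}

\subsection{Low-rank approximation for the family of all layers}

We factor the dependence of a unit on its weights. The map $q\mapsto A_i(X;q)$ contains the softmax normalization and the mask, but no weights. We expand it locally in $q$ and substitute $q=W_uz_i$. This gives
\begin{align*}
F_u(X)\approx\sum_{a=1}^kc_a(\theta_u)\,\Phi_a(X),\qquad k=N^{o(1)},
\end{align*}
with the same maps $\Phi_a$ for all units (Lemma~\ref{lem:lowrank}). Adding up coefficients reduces a layer of any size to $k$ numbers $c_{l,a}$.

\subsection{Merging consecutive layers}

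Layers do not commute, so their coefficients cannot simply be added. We multiply every residual branch in a block $I$ by a variable $\zeta$ and expand the block's output to a constant order $r$ in $\zeta$. Each term is indexed by a rooted tree $\tau$. It is the product of a number $S_\tau(I)$ that depends only on the weights and a matrix $\Phi_\tau(X)$ that depends only on the tokens. There are $N^{o(1)}$ such terms.

The expansion is accurate when the $S_\tau$ are small. We show that $\Lambda N^{\delta}$ blocks suffice for this, by combining martingale cancellation in the initialization with a deterministic bound for the updates (Lemma~\ref{lem:blocks}).

\paragraph{Error propagation analysis.}
The truncated expansion defines a state after every layer of the block, although the algorithm computes only the last one. These states obey the true recursion up to a tiny defect. Stability amplifies the defects by one polynomial factor for the whole model (Lemma~\ref{lem:shadow}). We run this argument for complex weights and inputs, so that Cauchy's estimate also controls the gradient.

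\subsection{Merging consecutive training steps}

After compilation, every batch sees the weights only through the short vector $S(\vartheta)$. To any fixed order, each SGD update is therefore a combination of a few fixed vector fields, namely the gradients of monomials in $S$. The coefficients depend only on the batch. This is the situation of the previous subsection, with weights in place of tokens and training steps in place of layers. The same merging lemma applies.

\section{Extensions}\label{sec:ext}

\paragraph{Prompt tuning.}
\textsc{Compile} reads no token, so a frozen model is compiled once. Each later gradient with respect to a prompt costs $n\Lambda N^{o(1)}$ time, with no further pass over the parameters.

\paragraph{Larger hidden dimension.}
The proof of Theorem~\ref{thm:gradient} needs narrowness only to get $d,B,k=N^{o(1)}$ in Lemma~\ref{lem:lowrank}. Consider instead linear attention, $A_i(X;q)=|\cM_i|^{-1}\sum_{j\in\cM_i}(q^\top z_j)z_j$, with a polynomial activation of constant degree. Expanding in monomials gives that lemma with no error and $k=d^{O(1)}$. For these models, Theorem~\ref{thm:gradient} holds whenever $d,B=N^{o(1)}$.

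\section{Conclusion}\label{sec:conclusion}

For narrow transformers with small residual branches, tokens and parameters contribute additively to the cost of a gradient. Under mean-field scaling, the same is true of a training run. Under SETH, this stops at logarithmic hidden dimension. The results are asymptotic: the $N^{o(1)}$ factors are large, and deployed LLMs are not narrow. We leave open whether Theorem~\ref{thm:training} extends to square-root scaling, to longer horizons, or to adaptive optimizers.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.} Section~\ref{app:prelim} collects basic tools. Section~\ref{app:lowrank} factors the layers, Section~\ref{app:merge} merges consecutive steps, and Section~\ref{app:blocks} bounds the number of blocks. Section~\ref{app:model} treats the entire model, and Section~\ref{app:training} the training run. Section~\ref{app:lower} proves the lower bounds. We assume $\delta\le1\le C$ without loss of generality.

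\section{Preliminary on Holomorphic Maps}\label{app:prelim}

\subsection{Basic facts}

\begin{fact}[Cauchy and Schwarz estimates]\label{fac:cauchy}
Let $f$ be a map between finite-dimensional complex normed spaces. Suppose it is holomorphic with $\|f\|\le M$ on the ball of radius $R$ around $0$.
\begin{itemize}
\item {\bf Part 1.} $\|\D f(0)\|\le M/R$, and $\frac1{j!}\|\D^jf(0)[h_1,\dots,h_j]\|\le M(e/R)^j\prod_i\|h_i\|$.
\item {\bf Part 2.} The homogeneous Taylor term of degree $s$ has norm at most $M(\|x\|/R)^s$ at $x$. If all terms of degree at most $r$ vanish, then $\|f(x)\|\le M(\|x\|/R)^{r+1}$ on the ball.
\item {\bf Part 3.} If the ball is Euclidean, the coefficient of $x^\alpha$ has norm at most $M/\mu_\alpha(R)$, where $\mu_\alpha(R):=\max_{\|x\|_2\le R}|x^\alpha|$.
\end{itemize}
\end{fact}

Part 1 is Cauchy's formula for $f(\sum_it_ih_i)$ on $|t_i|=R/(j\|h_i\|)$. Part 2 follows by restricting to a line. Part 3 is Cauchy's formula on the torus through a maximizer of $|x^\alpha|$.

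\begin{fact}[Automatic differentiation, \cite{bs83,gw08}]\label{fac:ad}
Let a map have a program of length $s$, counting inputs. If the map is scalar, its gradient has a program of length $O(s)$. For constant $j$, any mixed directional derivative of order $j$ has a program of length $O(s)$. These programs can be built in time $O(s)$.
\end{fact}

\subsection{Holomorphic extension of a unit}

\begin{lemma}\label{lem:holo}
Let $R_0:=1/(16(B+1))$. Let $X^\circ$ be real, and let $X$ be complex with $\|X-X^\circ\|\le R_0$. There is $M=O(1+B)$, independent of $n$ and $d$, such that:
\begin{itemize}
\item {\bf Part 1.} Each $z_i=\nu(x_i)$ is holomorphic in $X$, and $\|z_i-z_i^\circ\|_2\le4\|X-X^\circ\|$.
\item {\bf Part 2.} If $y$ is real, $\|y\|_2\le B$ and $\|q-y\|_2\le1/2$, then $A_i(X;q)$ is holomorphic and has norm at most $M$.
\item {\bf Part 3.} If $W^\circ$ is real, $\|W^\circ\|_\op\le B$ and $\|W_u-W^\circ\|_F\le R_0$, then $F_u(X)$ is holomorphic in $(X,\theta_u)$ and has norm at most $M\|V_u\|_\op$.
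\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Let $x=x^\circ+h$ with $\|h\|_2\le1/4$. Then $1+x^\top x$ differs from $1+\|x^\circ\|_2^2$ by a relative amount of at most $\|h\|_2+\|h\|_2^2\le5/16$. So the principal square root is holomorphic, and $\|\nu(x)\|_2^2\le17/11$. Hence $\D\nu=(I-\nu\nu^\top)/\sqrt{1+x^\top x}$ has norm at most $4$.

{\bf Proof of Part 2.} The score $q^\top z_j$ is within $1/2+4R_0(B+1/2)\le3/4$ of the real number $y^\top z_j^\circ$. So the softmax denominator has real part at least $\cos(3/4)\sum_j|\exp(q^\top z_j)|$. Since $\|z_j\|_2\le5/4$, we get $\|A_i^{\mathrm{att}}\|_2\le2$. For an MLP unit, $\|\phi(q)\|_2=O(\|q\|_2)$.

{\bf Proof of Part 3.} Use Part 2 with $y=W^\circ z_i^\circ$. Indeed, $\|W_uz_i-y\|_2\le\frac54R_0+4BR_0\le\frac12$.
\end{proof}

\section{Low Rank Representation of All Units}\label{app:lowrank}

The representation is local. It uses a real \emph{anchor} $X^\circ$ for the tokens, and a real anchor $W^\circ$ with $\|W^\circ\|_\op\le B$ for each unit.

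\begin{lemma}[Separating weights from tokens]\label{lem:lowrank}
Let the model be narrow, and let $\epsilon_0=N^{-O(1)}$. There are $k,M\le N^{o(1)}$ and $R\in[N^{-o(1)},1]$, together with
\begin{itemize}
\item maps $\Phi_1,\dots,\Phi_k$ that depend on $X^\circ$ and the mask but on no weights;
\item polynomials $c_1,\dots,c_k$ in $(V,W)$, linear in $V$, that depend on $W^\circ$ and the unit's type but not on the batch.
\end{itemize}
For all complex $X,V,W$ with $\|X-X^\circ\|\le R$ and $\|W-W^\circ\|_F\le R$, they satisfy:
\begin{itemize}
\item {\bf Part 1.} The unit $F$ with weights $(V,W)$ has $\|F(X)-\sum_ac_a(V,W)\Phi_a(X)\|\le\epsilon_0\|V\|_F$.
\item {\bf Part 2.} $\Phi_a$ is holomorphic, $\|\Phi_a(X)\|\le1$, and $|c_a(V,W)|\le M\|V\|_F$.
\item {\bf Part 3.} Programs for all $\Phi_a$ can be built in time $nN^{o(1)}$, and for all $c_a$ in time $N^{o(1)}$.
\end{itemize}
\end{lemma}

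\begin{proof}
In case (I), enlarge $B$ so that $B\ge1$, and set $\rho:=1/(100B)$. For $z$ in the real unit ball, let $\lfloor z\rceil$ round each coordinate toward zero to a multiple of $\rho/\sqrt d$. Comparing volumes shows that the set $\cZ$ of rounded points has size $(O(1/\rho))^d=N^{o(1)}$. In case (II), enlarge $B$ so that $B\ge1/\log N$, and set $\rho:=1$, $\lfloor z\rceil:=0$ and $\cZ:=\{0\}$.

In both cases $\|z-\lfloor z\rceil\|_2\le\rho$ and $\gamma:=B\rho\le1/100$. Put $R:=\gamma\rho/4\le R_0$, and take $M$ from Lemma~\ref{lem:holo}. Define $p_i:=\lfloor z_i^\circ\rceil$, and $y(p):=B\lfloor W^\circ p/B\rceil$ for $p\in\cZ$. By Lemma~\ref{lem:holo}, $\|z_i-p_i\|_2\le2\rho$. Every complex $z$ with $\|z-p\|_2\le2\rho$ satisfies
\begin{align}\label{eq:cell}
\|Wz-y(p)\|_2\le\|W(z-p)\|_2+\|(W-W^\circ)p\|_2+\|W^\circ p-y(p)\|_2\le4\gamma+\gamma+\gamma.
\end{align}

{\bf Proof of Part 1.} For $y\in B\cZ$, write $A_i(X;q)=\sum_\beta A_{i,y,\beta}(X)(q-y)^\beta$. By Lemma~\ref{lem:holo} and Fact~\ref{fac:cauchy}, dropping the terms with $|\beta|>\kappa$ costs at most $2M(12\gamma)^{\kappa+1}$ when $\|q-y\|_2\le6\gamma$. Let $\kappa$ be the least degree for which this is at most $\epsilon_0$. In case (I) we have $\kappa=O(\log N)$ and $d=o(\log N)$. In case (II) we have $\kappa=o(\log N)$ and $d=O(\log N)$. Either way $\binom{d+\kappa}{d}=N^{o(1)}$.

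For $|\beta|\le\kappa$, expand $(Wz-y(p))^\beta=\sum_{|\alpha|\le\kappa}w_{p,\alpha,\beta}(W)(z-p)^\alpha$. Let $a=(\mathrm{type},p,y,\alpha,\beta,s,t)$ range over both types, $p\in\cZ$, $y\in B\cZ$, $|\alpha|,|\beta|\le\kappa$ and $s,t\in[d]$. There are $k=N^{o(1)}$ indices. With $\lambda_a:=\mu_\beta(1/2)/(M\mu_\alpha(2\rho))$ and $e_s$ the $s$-th basis vector, set
\begin{align*}
\Phi_a(X)_i&:=\lambda_a\,{\bf 1}[p_i=p]\,(z_i-p)^\alpha\,\big(A^{\mathrm{type}}_{i,y,\beta}(X)\big)_t\,e_s,\\
c_a(V,W)&:=\lambda_a^{-1}\,{\bf 1}[\text{the unit has this type and }y=y(p)]\,V_{s,t}\,w_{p,\alpha,\beta}(W).
\end{align*}
Row $i$ of $\sum_ac_a\Phi_a$ is $V$ times the truncated series around $y(p_i)$, evaluated at $q=Wz_i$. So Part 1 follows from \eqref{eq:cell}.

{\bf Proof of Part 2.} We have $|(z_i-p_i)^\alpha|\le\mu_\alpha(2\rho)$. Part 3 of Fact~\ref{fac:cauchy} gives $\|A_{i,y,\beta}\|_2\le M/\mu_\beta(1/2)$. Together with \eqref{eq:cell}, it also gives $|w_{p,\alpha,\beta}|\le\mu_\beta(1/2)/\mu_\alpha(2\rho)$. Both bounds follow.

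{\bf Proof of Part 3.} The Taylor coefficients of the softmax numerator and denominator are the sums of $\exp(y^\top z_j)z_j^\beta z_j/\beta!$ and $\exp(y^\top z_j)z_j^\beta/\beta!$ over $j\in\cM_i$. Prefix sums give them for all $i$ in time $n\poly(k)$, as in the treatment of causal masks in \cite{lsssz24}. Dividing the truncated series takes $\poly(k)$ time per token. For MLP units the coefficients are derivatives of $\phi$. Rounding, and multiplying out the polynomials that define $w_{p,\alpha,\beta}$, take $N^{o(1)}$ time per token or unit.
\end{proof}

\section{Merging Consecutive Steps}\label{app:merge}

In this section, $\Phi_1,\dots,\Phi_k$ are arbitrary vector fields, holomorphic near a point $Y$ of a finite-dimensional normed space. The $c_{l,a}$ are scalars, and $l$ ranges over an integer interval $I$. We write $I_{<l}$ and $I_{\le l}$ for initial segments.

\begin{definition}[Trees and tree sums]\label{def:tree}
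A \emph{tree} is $\tau=(a;\tau_1,\dots,\tau_j)$, where $a\in[k]$ labels the root and $\tau_1,\dots,\tau_j$ is an ordered list of $j\ge0$ trees. Let $|\tau|$ be its number of nodes. Define recursively
\begin{align*}
\Phi_\tau(Y):=\frac1{j!}\D^j\Phi_a(Y)[\Phi_{\tau_1}(Y),\dots,\Phi_{\tau_j}(Y)],\qquad
S_\tau(I):=\sum_{l\in I}c_{l,a}\prod_{i=1}^jS_{\tau_i}(I_{<l}).
\end{align*}
\end{definition}

There are at most $4^{s-1}k^s$ trees with $s$ nodes, and so at most $(4k)^r$ with $|\tau|\le r$.

\begin{lemma}[Merging]\label{lem:merge}
Let $r\ge1$ be a constant. For $l\in I$ and for $l=\min I-1$, put
\begin{align*}
Y_l(\zeta):=Y+\sum_{|\tau|\le r}\zeta^{|\tau|}S_\tau(I_{\le l})\,\Phi_\tau(Y).
\end{align*}
For $l\in I$, define the defect $E_l(\zeta):=Y_l(\zeta)-Y_{l-1}(\zeta)-\zeta\sum_ac_{l,a}\Phi_a(Y_{l-1}(\zeta))$.
\begin{itemize}
\item {\bf Part 1.} $E_l(\zeta)=O(\zeta^{r+1})$ as $\zeta\to0$. Hence $Y_l(\zeta)$ is the degree-$r$ Taylor polynomial of the recursion with zero defect started at $Y$.
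\item {\bf Part 2: running time.} All $S_\tau(I)$ with $|\tau|\le r$ take $O((4k)^r|I|)$ time. If each $\Phi_a$ has a program of length $s$, all $\Phi_\tau(Y)$ with $|\tau|\le r$ take $O((4k)^rs)$ time.
\item {\bf Part 3: error bound.} Suppose each $\Phi_a$ is holomorphic and bounded by $1$ within distance $R'\le1$ of $Y$. Suppose $|S_\tau(I_{\le l})|\le\omega^{|\tau|}$ for all $l$ and $|\tau|\le r$, and $Z:=R'/(8ek\omega)\ge1$. Then $\|Y_l(1)-Y\|\le R'$ and $\|E_l(1)\|\le Z^{-(r+1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Taylor's formula and multilinearity give, modulo $\zeta^{r}$,
\begin{align*}
\Phi_a(Y_{l-1}(\zeta))\equiv\sum_{j\ge0}\ \sum_{\tau_1,\dots,\tau_j}\ \prod_{i=1}^j\big(\zeta^{|\tau_i|}S_{\tau_i}(I_{<l})\big)\ \Phi_{(a;\tau_1,\dots,\tau_j)}(Y).
\end{align*}
Multiply by $\zeta c_{l,a}$ and sum over $a$. The coefficient of $\zeta^{|\tau|}\Phi_\tau(Y)$ becomes $S_\tau(I_{\le l})-S_\tau(I_{<l})$, which proves the first claim. The second follows by induction on $l$.

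{\bf Proof of Part 2.} Update all tree sums in one pass over $I$. Compute the $\Phi_\tau$ in order of size, using Fact~\ref{fac:ad}.

{\bf Proof of Part 3.} Fact~\ref{fac:cauchy} and induction give $\|\Phi_\tau(Y)\|\le(e/R')^{|\tau|-1}$. So for $|\zeta|\le Z$,
\begin{align*}
\|Y_l(\zeta)-Y\|\le\frac{R'}e\sum_{s\ge1}\Big(\frac{4ek\omega Z}{R'}\Big)^s=\frac{R'}e.
\end{align*}
Each $c_{l,a}$ is a difference of two one-node tree sums, so $|c_{l,a}|\le2\omega$. On this disc, $E_l$ is therefore holomorphic and bounded by $2R'/e+2k\omega Z\le1$. Now use Part 1 and Part 2 of Fact~\ref{fac:cauchy}.
\end{proof}

\section{Bounding the Tree Sums}\label{app:blocks}

Fix the representation of Lemma~\ref{lem:lowrank} and a constant $r$. Let $c^0_{l,a}:=\sum_{u\in\cU_l}c_a(\theta_u^0)$, where unit $u$ uses the anchor $W_u^0$. Let $S^0_\tau$ denote the tree sums of $c^0$.

\subsection{The initialization}

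\begin{lemma}\label{lem:random}
For an interval $J$ of layers, let $b(J):=M\log N\cdot\big(\sum_{l\in J}\sum_{u\in\cU_l}\|V_u^0\|_F^2\big)^{1/2}$. With probability at least $1-1/N$, we have $|S_\tau^0(J)|\le b(J)^{|\tau|}$ for all intervals $J$ and all $|\tau|\le r$.
\end{lemma}

\begin{proof}
By linearity in $V$, we have $c_a(\theta_u^0)=\xi_u\overline c_{u,a}$ for fixed numbers with $|\overline c_{u,a}|\le M\|V_u^0\|_F$. For $\tau=(a;\tau_1,\dots,\tau_j)$,
\begin{align*}
S^0_\tau(J)=\sum_{l\in J}\sum_{u\in\cU_l}\xi_u\overline c_{u,a}\Pi_l,\qquad\Pi_l:=\prod_iS^0_{\tau_i}(J_{<l}).
\end{align*}
The factor $\Pi_l$ depends only on signs in earlier layers. Clip it to absolute value at most $b(J)^{|\tau|-1}$. By Azuma's inequality, the clipped sum exceeds $b(J)^{|\tau|}$ in absolute value with probability at most $2\exp(-\frac12\log^2N)$. Take a union bound over the at most $m^2(4k)^r$ pairs $(J,\tau)$. If no clipped sum is too large, induction on $|\tau|$ shows that no clipping occurs, because $b(J_{<l})\le b(J)$.
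\end{proof}

\subsection{Arbitrary updates}

Trained weights depend on all the signs, so the next step is deterministic.

\begin{lemma}\label{lem:perturb}
Let $c=c^0+\Delta$ on an interval $I$. Suppose $\sum_{l\in I}|\Delta_{l,a}|\le b$ for every $a$, and $|S_\tau^0(J)|\le b^{|\tau|}$ for all intervals $J\subseteq I$ and $|\tau|\le r$. Then $|S_\tau(J)|\le((2r+2)b)^{|\tau|}$ for the same $J$ and $\tau$.
\end{lemma}

\begin{proof}
Unfolding Definition~\ref{def:tree} gives $S_\tau(J)=\sum_\pi\prod_vc_{\pi(v),a(v)}$. Here $a(v)$ is the label of node $v$, and $\pi$ places the nodes in $J$ with every child strictly before its parent. Expand the product, and let $E$ be the set of nodes that take the factor $\Delta$.

Fix $E$ and the positions of its nodes. These positions, as singletons, and the gaps around them cut $J$ into at most $2r+1$ intervals. Assign each remaining node to one of these intervals. This decides every order constraint except those between two nodes outside $E$ in the same interval. The undecided constraints form a forest. So the sum over the remaining positions is zero or a product of tree sums $S^0$ over subintervals, and is at most $b^{|\tau|-|E|}$ in absolute value.

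There are at most $(2r+1)^{|\tau|-|E|}$ assignments. Summing over the positions of $E$ contributes a factor of at most $b^{|E|}$. Finally, $\sum_E(2r+1)^{|\tau|-|E|}=(2r+2)^{|\tau|}$.
\end{proof}

\subsection{Putting the bounds together}

For the weights $\theta$, unit $u$ uses the anchor $W_u^0$ if $\|W_u-W_u^0\|_F\le R/2$, and the anchor $W_u$ otherwise. With these anchors frozen, let $c_{l,a}(\theta'):=\sum_{u\in\cU_l}c_a(\theta'_u)$. For the stability constant $c$, set
\begin{align*}
H:=N^{c+3},\qquad\varrho:=H^{-10}.
\end{align*}

\begin{lemma}[Few blocks suffice]\label{lem:blocks}
Assume the event of Lemma~\ref{lem:random}, and let $\|V_u\|_F\le N^c$ for all $u$. In time $UN^{o(1)}$, the layers can be cut into at most $2\Lambda N^{\delta/2}$ intervals, called blocks, with the following property. If a block $I$ has more than one layer and $\theta'$ is complex with $\|\theta'-\theta\|\le\varrho$, then the tree sums of $c(\theta')$ satisfy $|S_\tau(I_{\le l})|\le\omega^{|\tau|}$ for $|\tau|\le r$, where $\omega=N^{-\delta/4+o(1)}$.
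\end{lemma}

\begin{proof}
Start a block at the first unassigned layer, and extend it as long as its total $\sum s_u$ is at most $N^{-\delta/2}$. Any two consecutive blocks together exceed this value, and there are at most $m$ blocks. This gives the count.

We claim that $|c_a(\theta_u)-c_a(\theta_u^0)|\le(4M/R)s_u$, where each term uses its own anchor. If the anchor of $\theta_u$ is $W_u^0$, then linearity in $V$ and Fact~\ref{fac:cauchy} bound the difference by
\begin{align*}
M\|V_u-V_u^0\|_F+(2M/R)\|V_u^0\|_F\|W_u-W_u^0\|_F.
\end{align*}
Otherwise it is at most $M\|V_u-V_u^0\|_F+2M\|V_u^0\|_F$, and $\|W_u-W_u^0\|_F>R/2$. The claim follows in both cases.

In the same way, passing from $\theta$ to $\theta'$ changes the $c_a$ by at most $N^{c+1+o(1)}\varrho\le1/N$ in total over all units. So Lemma~\ref{lem:perturb} applies to $I$ with $b=N^{-\delta/4+o(1)}$.
\end{proof}

\section{Approximation for the Entire Model}\label{app:model}

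\subsection{Error propagation}

Let $G_l(Y;\theta')$ be the result of applying layer $l$, with weights $\theta'$, to $Y$. Let $T_l$ be the hidden states at $(\theta,X)$.

\begin{lemma}\label{lem:shadow}
Suppose that
\begin{itemize}
\item $\theta$ is $c$-stable on the batch, and $\theta',X'$ are complex and within distance $\varrho$ of $\theta,X$;
\item $Y_0=X'$, and $\|Y_l-G_l(Y_{l-1};\theta')\|\le\epsilon\le\varrho$ for $1\le l\le l_0$.
\end{itemize}
Then the hidden states $T_l'$ at $(\theta',X')$ are well defined and holomorphic. For $l\le l_0$, both $Y_l$ and $T_l'$ lie within $H^{-6}$ of $T_l$, and $\|Y_l-T_l'\|\le2H^2\epsilon$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:holo} and Fact~\ref{fac:cauchy}, the first and second derivatives of $G_l$ are bounded by $H$ within distance $R_0/2$ of $(T_{l-1},\theta)$. Let $J_l:=\partial T_l/\partial T_{l-1}$. By stability, every product $J_{l'}\cdots J_{l+1}$ has norm at most $H$, also over $\mathbb C$. Since $m+1\le H$, any recursion $e_l=J_le_{l-1}+f_l$ with $e_0=f_0$ satisfies
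\begin{align}\label{eq:unroll}
\|e_l\|\le H^2\max_{s\le l}\|f_s\|.
\end{align}

First take $e_l:=Y_l-T_l$. If $\|e_{l-1}\|\le H^{-6}$, then $\|f_l\|\le\epsilon+H\varrho+H\|e_{l-1}\|^2\le2H^{-9}$. So \eqref{eq:unroll} gives $\|e_l\|\le H^{-6}$ by induction. The case $\epsilon=0$ proves the claims about $T_l'$.

Next take $e_l:=Y_l-T_l'$, and let $e_*:=\max_{l\le l_0}\|e_l\|$. Between $Y_{l-1}$ and $T_{l-1}'$, the derivative of $G_l(\cdot\,;\theta')$ is within $H^{-5}$ of $J_l$. So \eqref{eq:unroll} gives $e_*\le H^2(\epsilon+H^{-5}e_*)$, and hence $e_*\le2H^2\epsilon$.
\end{proof}

\subsection{Compiling the model}

\begin{theorem}[Compilation]\label{thm:compile}
Fix $c,C,\delta>0$ and a narrow model with $U\le N$. With probability at least $1-1/N$ over the initialization, and always if $V^0=0$, the following hold for every $\theta$ with $\|V_u\|_F\le N^c$.
\begin{itemize}
\item {\bf Part 1.} In time $UN^\delta$ we can build a program for a polynomial map $S$ from weights to $\R^K$, where $K\le\Lambda N^\delta$. It depends on no batch.
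\item {\bf Part 2.} Let $\theta$ be $c$-stable on a batch of $n\le N$ tokens. Given $S(\theta)$, in time $n\Lambda N^\delta$ we can build a program $\wt L$ such that
\begin{align*}
|\wt L(S(\theta'),X')-L(\theta',X')|\le N^{-C}
\end{align*}
for all complex $\theta',X'$ within distance $\varrho=N^{-10(c+3)}$ of $\theta,X$. Both terms are holomorphic there.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\epsilon:=\min\{\varrho,N^{-C}/(2H^3)\}$. Use Lemma~\ref{lem:lowrank} with $\epsilon_0:=\epsilon/(2H)$, and choose a constant $r$ with $N^{-\delta(r+1)/5}\le\epsilon/2$. Assume the event of Lemma~\ref{lem:random}, which is certain if $V^0=0$. Let $S$ and $\wt L$ be \textsc{Compile} and \textsc{Forward} of Algorithm~\ref{alg:main}. Their blocks and anchors are frozen as in the real run on $(\theta,X)$.

{\bf Proof of running time.} There are $(4k)^r=N^{o(1)}$ trees. By Lemmas~\ref{lem:lowrank} and~\ref{lem:merge}, \textsc{Compile} takes $UN^{o(1)}$ time, and each block of \textsc{Forward} takes $nN^{o(1)}$ time. There are at most $2\Lambda N^{\delta/2}$ blocks.

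{\bf Proof of error bound.} We build a sequence $Y_l$ that satisfies the hypothesis of Lemma~\ref{lem:shadow} and equals the program's state at the end of each block. The induction is over blocks, for all $(\theta',X')$ at once.

Suppose the sequence has reached $l_0$, and let $I$ be the next block. Its anchor is the value of $Y_{l_0}$ in the real run. By Lemma~\ref{lem:shadow}, both the anchor and $Y_{l_0}$ lie within $H^{-6}$ of $T_{l_0}$. So Lemma~\ref{lem:lowrank} holds on the ball of radius $R/2$ around $Y_{l_0}$. For $Y$ in that ball and $l\in I$,
\begin{align}\label{eq:layer}
\Big\|G_l(Y;\theta')-Y-\sum_ac_{l,a}(\theta')\Phi_a(Y)\Big\|\le\epsilon_0\sum_u\|V_u'\|_F\le\epsilon/2.
\end{align}

If $I$ is a single layer, then $S_\tau(I)=0$ whenever $|\tau|\ge2$, and \eqref{eq:layer} bounds the defect. Otherwise apply Part 3 of Lemma~\ref{lem:merge} with $R'=R/2$. Lemma~\ref{lem:blocks} gives $Z\ge N^{\delta/5}$. The states $Y_l:=Y_l(1)$ stay in the ball, and $\|E_l(1)\|\le\epsilon/2$. Adding \eqref{eq:layer}, each defect is at most $\epsilon$. In both cases the new state is holomorphic in $(\theta',X')$.

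At the end, $Y_m$ and $T_m'$ lie within $H^{-6}$ of $T_m$, where $\|\D\psi\|\le H$. Thus $|\psi(Y_m)-\psi(T_m')|\le2H^3\epsilon\le N^{-C}$.
\end{proof}

\section{Fast Computation for the Training Run}\label{app:training}

Let $g_t(\vartheta):=-U\nabla_\vartheta L_t(\vartheta)$, and assume the conditions of Theorem~\ref{thm:training}.

\subsection{Regularity under mean-field scaling}

\begin{lemma}\label{lem:regular}
There are constants $R_1\in(0,1]$ and $C_1$, depending only on $B_0$ and $\phi$, with the following property. Let $\vartheta^\circ$ be real, with all operator norms at most $B_0+1$. Then these weights are $1$-stable on every batch. Moreover, each $g_t$ is holomorphic, bounded by $C_1$, and $C_1$-Lipschitz within distance $R_1$ of $\vartheta^\circ$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:holo} and Fact~\ref{fac:cauchy}, there are constants $R_2,C_0$ such that $(X,\vartheta_u)\mapsto UF_u(X)$ has derivative at most $C_0$ within distance $R_2$ of $(X^\circ,\vartheta_u^\circ)$, for every real $X^\circ$. Choose $R_1\le1$ with $2R_1e^{C_0}\le\min\{R_2,1/B_0\}$.

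Let $\|\vartheta-\vartheta^\circ\|\le2R_1$, and let $e_l$ be the distance between the two values of $T_l$. By induction,
\begin{align*}
e_l+2R_1\le(1+C_0|\cU_l|/U)(e_{l-1}+2R_1)\le2R_1e^{C_0}.
\end{align*}
So all the derivative bounds apply along the perturbed trajectory, and every Jacobian between layers has norm at most $e^{C_0}$. This gives stability. By the chain rule, the derivative of $L_t$ in $\vartheta_u$ has norm at most $B_0e^{C_0}C_0/U$. Hence $g_t$ is bounded by a constant on the ball of radius $2R_1$. Fact~\ref{fac:cauchy} gives the Lipschitz bound on the ball of radius $R_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:training}}

\begin{proof}
Let $w:=N^{-\delta/2}$. Cut the steps greedily into \emph{phases}, each of which is a single step or has total step size at most $w$. There are $O(N^{\delta/2}\log N)$ phases.

By Lemma~\ref{lem:regular}, the remaining steps amplify a small perturbation of an iterate by at most $\exp(C_1\sum_t\eta_t)\le N^{C_2}$, for a constant $C_2$. It is therefore enough to simulate each phase, started from the computed point $\vartheta^\circ$, with error $\epsilon:=N^{-C-C_2-1}$. By induction, every $\vartheta^\circ$ is then within $N^{-C}$ of the true iterate. So it is narrow and satisfies Lemma~\ref{lem:regular}. Taking $V^0=0$, its effective depth is $O(\sqrt d)$.

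A phase with one step is handled by Theorem~\ref{thm:compile} and reverse-mode differentiation, as in the proof of Theorem~\ref{thm:gradient}. Now let $I$ be a longer phase.

{\bf Step 1: Expand in the step size.} Starting from $\vartheta^\circ$, define for $t\in I$
\begin{align}\label{eq:zeta}
\vartheta_t(\zeta):=\vartheta_{t-1}(\zeta)+\zeta\eta_t\,g_t(\vartheta_{t-1}(\zeta)).
\end{align}
We need the last point at $\zeta=1$. For $|\zeta|\le Z:=R_1/(C_1w)$, the recursion stays within $R_1$ of $\vartheta^\circ$ and is holomorphic. By Fact~\ref{fac:cauchy}, its Taylor polynomial of degree $r$ has error at most $2Z^{-(r+1)}$ at $\zeta=1$. Fix a constant $r$ for which this is at most $\epsilon/2$.

{\bf Step 2: Replace the model by its compiled form.} Apply Theorem~\ref{thm:compile} at $\vartheta^\circ$, with $c=1$ and constants $C',\delta'$ chosen below. We get one map $S$, which we view as a function of $\vartheta$, and a program $\wt L_t$ for each $t\in I$. The radius is $\varrho=N^{-40}$, whatever $C'$ and $\delta'$ are. Let $\wt g_t:=-U\nabla_\vartheta(\wt L_t\circ S)$. By Fact~\ref{fac:cauchy}, within distance $\varrho/2$ of $\vartheta^\circ$ we have
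\begin{align*}
\|\wt g_t-g_t\|\le\epsilon':=2UN^{-C'}/\varrho.
\end{align*}
Choose $C'$ so that $r\epsilon'\varrho^{-r}\le\epsilon/2$.

Run \eqref{eq:zeta} with $\wt g_t$ in place of $g_t$. For $|\zeta|\le\varrho$, both recursions stay within $\varrho w(C_1+1)\le\varrho/2$ of $\vartheta^\circ$. They differ by at most $\varrho w\epsilon'\exp(C_1\varrho w)\le\epsilon'$. So their coefficients of $\zeta^s$ differ by at most $\epsilon'\varrho^{-s}$, and their Taylor polynomials of degree $r$ differ by at most $\epsilon/2$ at $\zeta=1$.

{\bf Step 3: Merge the steps.} Let $S^\circ:=S(\vartheta^\circ)$, and let $\sum_{|\beta|\le r}\lambda_{t,\beta}(S-S^\circ)^\beta$ be the degree-$r$ Taylor polynomial of $\wt L_t$ at $S^\circ$. Define vector fields on the weights by
\begin{align*}
\Psi_\beta(\vartheta):=-U\,\nabla_\vartheta\big(S(\vartheta)-S^\circ\big)^\beta.
\end{align*}
They do not depend on $t$, and there are $k'\le(K+1)^r$ of them. The fields $\wt g_t$ and $\sum_\beta\lambda_{t,\beta}\Psi_\beta$ have the same derivatives up to order $r-1$ at $\vartheta^\circ$. So they generate the same recursion modulo $\zeta^{r+1}$. Apply Part 1 of Lemma~\ref{lem:merge} to the fields $\Psi_\beta$ and the coefficients $\eta_t\lambda_{t,\beta}$. It gives the Taylor polynomial of Step 2 exactly. We evaluate it at $\zeta=1$, and the total error is at most $\epsilon$.

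{\bf Proof of running time.} We have $K\le\Lambda N^{\delta'}\le N^{2\delta'}$. If batch $t$ has $n_t$ tokens, Fact~\ref{fac:ad} gives all its $\lambda_{t,\beta}$ in time $O(k'n_tN^{2\delta'})$. Each $\Psi_\beta$ has a program of length $O(UN^{\delta'})$. By Part 2 of Lemma~\ref{lem:merge}, the phase costs
\begin{align*}
\Big(U+\sum_{t\in I}n_t\Big)\cdot N^{O(r^2\delta')}.
\end{align*}
Since $r$ was fixed before $\delta'$, we can make the last factor at most $N^{\delta/3}$. Summing over the phases gives $O(DN^{\delta/3}+UN^{5\delta/6}\log N)=O(N^{1+\delta})$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In the Orthogonal Vectors (OV) problem, we are given $\mathcal A,\mathcal B\subseteq\{0,1\}^b$ and must decide whether $a^\top y=0$ for some $a\in\mathcal A$ and $y\in\mathcal B$.

\begin{fact}[\cite{wil05,ipz01}]\label{fac:ov}
Assume SETH. For all $\alpha\in(0,1]$ and $\delta>0$ there is $c_0\ge1$ such that OV with $|\mathcal A|=n$, $|\mathcal B|=\lceil n^\alpha\rceil$ and $b=\lceil c_0\log n\rceil$ cannot be solved in time $O(n^{1+\alpha-\delta})$.
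\end{fact}

The case $\alpha<1$ follows from the case $\alpha=1$ by splitting $\mathcal B$.

\subsection{Logarithmic hidden dimension}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:lower}]
Take an OV instance with $|\mathcal A|=|\mathcal B|=n_0$, and let $d:=3b$. For each $a\in\mathcal A$, create two consecutive tokens $(a,{\bf 1}_b-a,\pm{\bf 1}_b)$. Then $z_i=x_i/\sqrt{2b+1}$ for all $i$. Fix a rational $\beta\in(0,\min\{B,1\}/3]$. For each $y\in\mathcal B$ and $j\in\{0,\dots,b\}$, create a head with
\begin{align*}
V:=0,\qquad W:=\frac\beta b\,(0,0,{\bf 1}_b)\Big(y+\frac jb{\bf 1}_b,\ \frac jb{\bf 1}_b,\ 0\Big)^\top.
\end{align*}
Then $\|W\|_\op\le2\sqrt2\beta\le B$. All heads form one layer. Let $\psi$ be the average of the last coordinate over the even positions. The instance is $2$-stable, and $N=O(n_0b)$.

Put $h:=\beta/(2b+1)$. A token made from $a$ gives each key the score $\pm h(a^\top y+j)$, according to the key's sign. An even position sees equally many keys of each sign, with or without a causal mask. So for the head $(y,j)$,
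\begin{align}\label{eq:tanh}
\frac{\partial L}{\partial V_{d,d}}=\frac1{n_0\sqrt{2b+1}}\sum_{a\in\mathcal A}\tanh\big(h(a^\top y+j)\big).
\end{align}

Let $\lambda:=e^{2h}$, and take the partial fraction expansion
\begin{align*}
f(x):=\frac{\prod_{t=1}^b(x-\lambda^t)}{\prod_{j=0}^b(x+\lambda^{-j})}=\sum_{j=0}^b\frac{r_j}{x+\lambda^{-j}}.
\end{align*}
For $|t|,|t'|\le b$, we have $\lambda^t\in[1/2,2]$ and $|\lambda^t-\lambda^{t'}|\ge h|t-t'|$. Also $h^bb!\ge(\beta/(3e))^b$. Therefore
\begin{align*}
|f(1)|\ge\frac{h^bb!}{2^{b+1}}=2^{-O(b)},\qquad|r_j|\le\frac{3^b}{h^bj!(b-j)!}=2^{O(b)}.
\end{align*}
Since $f(\lambda^t)=0$ for $t=1,\dots,b$, every $t\in\{0,\dots,b\}$ satisfies
\begin{align*}
{\bf 1}[t=0]=\frac{f(\lambda^t)}{f(1)}=\sum_{j=0}^b\frac{r_j\lambda^j}{2f(1)}\Big(1-\tanh\big(h(t+j)\big)\Big).
\end{align*}
So the number of $a\in\mathcal A$ orthogonal to $y$ is an affine combination of the $b+1$ derivatives \eqref{eq:tanh}. Its coefficients have size $n_02^{O(b)}=N^{O(1)}$. For a large constant $C$, error $N^{-C}$ determines these integers by rounding. An $O(N^{2-\delta})$ algorithm would thus contradict Fact~\ref{fac:ov} with $\delta/2$.
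\end{proof}

\subsection{Effective depth}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:lower}]
Take an OV instance from Fact~\ref{fac:ov} with $\delta/2$.

{\bf Step 1: An iteration that tolerates noise.} For $a\in\mathcal A$, start with $\chi=1$. For each $y\in\mathcal B$ in turn, apply
\begin{align*}
\chi\gets\tfrac12+\big(\chi\,a^\top y-\tfrac12\big)/(2b),
\end{align*}
followed by $2s+7$ applications of $p(\chi):=3\chi^2-2\chi^3$. Suppose $\chi\in\{0,1\}$ beforehand. The first update lands in $[0,1]$ at distance at least $1/(4b)$ from $1/2$. It lands below $1/2$ exactly when $\chi=0$ or $a^\top y=0$. Since $p(\frac12+x)=\frac12+\frac32x-2x^3$, some $s=O(\log b)$ applications bring it within $1/20$ of the corresponding bit.

Now allow a complex error of size $\epsilon:=2^{-s}/80$ in every update, and let $\chi$ enter within $4\epsilon$ of a bit. Within distance $1/20$ of $[0,1]$ we have $|p'|\le2$. So after $s$ applications the accumulated error is at most $2^{s+2}\epsilon=1/20$. Within distance $1/10$ of a bit, $p$ at least halves the distance to that bit. So the other $s+7$ applications restore the error bound $4\epsilon$. Hence $|\chi|\le2$ throughout. At the end, $\chi$ is within $1/20$ of $0$ if $a$ is orthogonal to some $y$, and within $1/20$ of $1$ otherwise.

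{\bf Step 2: Each update is one layer.} Encode $a$ as the token $x=(Q,a,1,\chi,o)$, with $\chi=1$, $o=0$ and a large integer $Q=b^{O(1)}$. The layers change only $\chi$. Suppose $|\chi|\le2$ and the other coordinates are within $1/Q$ of their initial values. Then $Q\nu(x)=(1+O(b/Q))x$.

Each update adds to $\chi$ a polynomial in $(a,\chi)$ of degree at most $3$, with $O(b)$ monomials and bounded coefficients. As $\phi$ is not a polynomial, there is a constant $j\ge3$ with $\phi^{(j)}(0)\ne0$. Homogenize to degree $j$ using the coordinate equal to $1$. By polarization, the result is a combination of $O(b)$ powers $\lambda(x)^j$. Each linear form $\lambda$ involves at most $j$ coordinates, and all coefficients are bounded. For $t=\lambda(Q\nu(x))=O(1)$ and $h=Q^{-2}$,
\begin{align*}
\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(iht)=\phi^{(j)}(0)\,h^jt^j+O(h^{j+1}).
\end{align*}
So $O(b)$ MLP units, with $\|W_u\|_\op=O(1/Q)$ and rational $V_u$ of norm $O(Q^{2j})$, perform the update with error $O(b^2/Q)$. Choose $Q$ so that this error plus $1/Q$ is at most $\epsilon$.

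{\bf Step 3: The instance.} The model is narrow by case (II). Both $U$ and $\sum_us_u$ are at most $n^\alpha\poly(b)$. A complex perturbation of size $1/Q$ at any layer is absorbed into the errors of Step 1. It therefore changes every later state by $O(1)$, and Fact~\ref{fac:cauchy} bounds all Jacobians by $O(Q)$. With $\psi:=\sum_io_i(1-\chi_i)$, the instance is $2$-stable.

Since $o_i=0$, the derivative of $L$ in the input coordinate $o_i$ is the final value of $1-\chi_i$. Knowing it to error $1/4$ decides whether the $i$-th vector of $\mathcal A$ has an orthogonal partner. Building the instance takes $n^{1+o(1)}$ time, and we may assume $\delta<\alpha$. So an $O(n^{1+\alpha-\delta})$ algorithm would contradict Fact~\ref{fac:ov}.
\end{proof}

\end{document}
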